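\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Soft quasi-Newton revisited:\\
Optimality and positive definiteness by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The soft quasi-Newton (soft QN) update of Berglund, Zhang and Johansson
minimizes a log-det divergence plus a penalty on the secant residual. Their
main theorem states that this problem has a unique positive definite solution,
given by a rank-two formula, for all curvature data and all positive penalty
parameters. We give a short proof of the full theorem. The data can be
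exchanged for data that satisfy the secant condition exactly, while the
objective changes only by a constant. After this exchange, one matrix visibly
minimizes both terms of the objective. The proof uses no convexity theorems,
matrix derivatives or Schur complements, and its only analytic ingredient is
the scalar inequality $t-\log t\ge 1$. It also exhibits the inverse of the
updated matrix, from which the BFGS limit can be read off.
\end{abstract}

\noindent\textbf{Keywords:} quasi-Newton methods; secant penalty; log-det
divergence; positive definiteness

\section{Introduction}

Quasi-Newton methods learn the curvature of a function from differences of its
gradients. Many of their update formulas come from a least-change principle:
among the matrices that reproduce the latest gradient difference, take the one
nearest to the current estimate \cite{NW}. Fletcher \cite{Fletcher} showed
that BFGS arises in this way when nearness is measured by the
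trace--determinant function of Byrd and Nocedal \cite{BN}. If the observed
curvature is negative, however, no positive definite matrix fits the data.
Both gradient noise and non-convexity can cause this to happen.

One remedy is to measure curvature over longer intervals \cite{XBN}. Another
is to fit the data only approximately. Irwin and Haber \cite{IH} do so by
penalizing the secant residual in the Frobenius-norm characterization of BFGS.
Berglund, Zhang and Johansson \cite{BZJ} add a penalty to Fletcher's problem
instead, and call the resulting method soft QN. Their main theorem
\cite[Theorem~3.1]{BZJ} solves the penalized problem in closed form and shows
that the solution is positive definite without any curvature condition. Their
proof establishes strict convexity, differentiates the objective, solves the
stationarity equation by an ansatz, and checks definiteness with two Schur
complements.

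The same algebra occurs in variational inference. The Gaussian score matching
update of Modi et al.\ \cite{GSM} is the soft QN formula in different
variables. Cai et al.\ \cite{BaM} reduce a more general problem to a quadratic
matrix equation, which they solve with a matrix square root. Recently, Ko et
al.\ \cite{SoftServe} pointed out the link between \cite{BaM} and soft QN, and
used the same equation to construct Kronecker-factored updates.

In this paper, we prove the theorem of \cite{BZJ} without forming an
optimality condition. We observe that, up to a constant, the objective depends
on the current matrix $H$ and the step $s$ only through $H+\alpha ss^T$, where
$\alpha$ is the penalty parameter. We may therefore split this sum
differently, and for a suitable splitting there is nothing left to optimize.
The complete argument consists of Lemma~\ref{lem:logdet} and the proof of
Theorem~\ref{thm:main}. Section~\ref{sec:comparison} explains what it shares
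with earlier work and what it removes.

\section{Preliminaries: BFGS and the log-det divergence}

All matrices are real and $n\times n$. We write $B\succ0$ if $B$ is symmetric
and positive definite, and then set $\|z\|_B^2=z^TBz$. At iteration $k$, a
quasi-Newton method holds a Hessian approximation $B_k\succ0$ with inverse
$H_k$, and observes a step $s_k$ and a gradient difference $y_k$. When
$s_k^Ty_k>0$, BFGS enforces the secant condition $H_{k+1}y_k=s_k$ through the
mutually inverse matrices \cite[Section~6.1]{NW}
\begin{align}
B_{k+1}^{\rm BFGS}&=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}
   +\frac{y_ky_k^T}{s_k^Ty_k},\label{eq:bfgsB}\\
H_{k+1}^{\rm BFGS}&=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k
   \Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.
   \label{eq:bfgsH}
\end{align}
These two formulas are used only in Corollary~\ref{cor:bfgs}. For the main
theorem we need one classical fact, namely that the log-det divergence between
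distinct matrices is positive (cf.\ \cite{BN,Fletcher}).

\begin{lemma}\label{lem:logdet}
If $B,H\succ0$, then $\tr(BH)-\log\det(BH)\ge n$, with equality if and only if
$B=H^{-1}$.
\end{lemma}

\begin{proof}
Write $H=LL^T$. Then $BH$ is similar to $L^TBL\succ0$, so it is diagonalizable
with eigenvalues $\lambda_i>0$. The left-hand side equals
$\sum_i(\lambda_i-\log\lambda_i)$. Each term is at least $1$, with equality
exactly when $\lambda_i=1$.
\end{proof}

\section{The soft QN update}

In this section, we state the penalized problem and solve it. We then draw
some consequences from the proof and compare it with earlier derivations.

\subsection{The penalized problem and a direct solution}

Fix an iteration and drop its index. For given $\alpha>0$ and
$y\in\mathbb R^n$, the soft QN objective associated with $H\succ0$ and
$s\in\mathbb R^n$ is
\begin{equation}\label{eq:objective}
\Upsilon_{H,s}(B)=\tr(BH)-\log\det(BH)+\alpha\|s-B^{-1}y\|_B^2,
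\qquad B\succ0.
\end{equation}
Nothing is assumed about the sign of $s^Ty$, and either vector may be zero.

\begin{theorem}[{\cite[Theorem~3.1]{BZJ}}]\label{thm:main}
Let $\alpha>0$, $H\succ0$ and $s,y\in\mathbb R^n$. Then $\Upsilon_{H,s}$ has
exactly one minimizer $B^\star\succ0$. Its inverse is
\begin{equation}\label{eq:update}
H_+=H+\alpha ss^T-\frac{\alpha}{\gamma^2}
 \big(Hy+\alpha(s^Ty)s\big)\big(Hy+\alpha(s^Ty)s\big)^T,
\end{equation}
where
\[
\gamma=\tfrac12+\sqrt{\tfrac14+\alpha y^THy+\alpha^2(s^Ty)^2}.
\]
\end{theorem}

\begin{proof}
Define $H_+$ by \eqref{eq:update}, and put $M=H+\alpha ss^T\succ0$ and
$u=My/\gamma$, so that $H_+=M-\alpha uu^T$. The definition of $\gamma$ gives
$\gamma(\gamma-1)=\alpha y^TMy$, that is, $\alpha u^Ty=\gamma-1$. Hence
\begin{equation}\label{eq:secant}
H_+y=\gamma u-(\gamma-1)u=u.
\end{equation}
Together with $u^TM^{-1}=y^T/\gamma$, this yields
\begin{equation}\label{eq:inverse}
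H_+\Big(M^{-1}+\frac{\alpha}{\gamma}yy^T\Big)
 =I-\frac{\alpha}{\gamma}uy^T+\frac{\alpha}{\gamma}uy^T=I.
\end{equation}
Thus $H_+$ is the inverse of a positive definite matrix, and $H_+\succ0$.

Expanding the square in \eqref{eq:objective} gives
\[
\Upsilon_{H,s}(B)=\tr\big(B(H+\alpha ss^T)\big)-\log\det B+\alpha y^TB^{-1}y
 -\big(\log\det H+2\alpha s^Ty\big).
\]
Since $H+\alpha ss^T=H_++\alpha uu^T$, replacing $(H,s)$ by $(H_+,u)$ changes
only the last bracket, which does not involve $B$. So $\Upsilon_{H,s}$ has the
same minimizers as
\[
\Upsilon_{H_+,u}(B)=\big[\tr(BH_+)-\log\det(BH_+)\big]
 +\alpha\|u-B^{-1}y\|_B^2 .
\]
By Lemma~\ref{lem:logdet}, the first term is minimized at $B=H_+^{-1}$ and
nowhere else. The second term is nonnegative, and it vanishes at $B=H_+^{-1}$
by \eqref{eq:secant}. Hence $H_+^{-1}$ is the unique minimizer.
\end{proof}

\begin{remark}
The formula need not be known in advance. The argument calls for $H_+\succ0$
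and $u$ with $H_++\alpha uu^T=M$ and $H_+y=u$. Applying the first equation to
$y$ gives $My=\gamma u$, where $\gamma=1+\alpha u^Ty=1+\alpha y^TH_+y\ge1$.
Taking the inner product with $\alpha y$ gives
$\alpha y^TMy=\gamma(\gamma-1)$. This determines $\gamma$, and then $u$ and
$H_+$.
\end{remark}

\subsection{Consequences of the proof}

The structural properties of soft QN found in \cite[Section~3.2]{BZJ} follow
quickly from the identities above.

\subsubsection{Soft QN is BFGS with two modified denominators}

Equation~\eqref{eq:inverse} says that
$B^\star=M^{-1}+(\alpha/\gamma)yy^T$. Applying the Sherman--Morrison formula
to $M$ and restoring the index, we obtain
\begin{equation}\label{eq:direct}
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k+1/\alpha_k}
 +\frac{y_ky_k^T}{\gamma_k/\alpha_k}.
\end{equation}
This differs from \eqref{eq:bfgsB} only in its denominators, which explains
the limit established in \cite[Theorem~3.2 and Section~3.2.3]{BZJ}.

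\begin{corollary}\label{cor:bfgs}
Fix $H_k\succ0$, $s_k$ and $y_k$, and let $\alpha_k\to\infty$. If
$s_k^Ty_k>0$, the soft QN matrix $H_{k+1}$ tends to \eqref{eq:bfgsH}. If
$s_k^Ty_k<0$, it tends to \eqref{eq:bfgsH} with $-y_k$ in place of $y_k$.
\end{corollary}

\begin{proof}
By the definition of $\gamma_k$, we have $\gamma_k/\alpha_k\to|s_k^Ty_k|$. So
\eqref{eq:direct} tends to the invertible matrix \eqref{eq:bfgsB}, formed with
$y_k$ or $-y_k$ respectively. The claim follows by continuity of inversion.
\end{proof}

\subsubsection{Soft QN does not depend on signs or coordinates}

The matrix $H_+=M-(\alpha/\gamma^2)Myy^TM$ involves $s$ and $y$ only through
$ss^T$ and $yy^T$, so it is unchanged when either vector changes sign. Next,
let $A$ be invertible and replace $(H,s,y)$ by $(AHA^T,As,A^{-T}y)$. Then $M$
becomes $AMA^T$, the numbers $y^TMy$ and $\gamma$ stay the same, and $u$
becomes $Au$. Hence $H_+$ becomes $AH_+A^T$, which is the scale invariance of
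\cite[Proposition~3.3]{BZJ}.

\subsection{Comparison with earlier derivations}\label{sec:comparison}

The vector $u$ and the two relations
\begin{equation}\label{eq:relations}
H_++\alpha uu^T=H+\alpha ss^T,\qquad H_+y=u
\end{equation}
are not new. In \cite{BZJ}, they are the ansatz for solving
$\nabla\Upsilon_{H,s}(B)=0$, and the calculation in Remark~1 is essentially
the one made there. They appear earlier in \cite{GSM}, where they describe the
Kullback--Leibler projection of a Gaussian $\mathcal N(\mu_t,\Sigma_t)$ onto
the Gaussians with score $g_t$ at a point $\theta_t$. The correspondence is
$\Sigma_t=H$, $\mu_t-\theta_t=\sqrt\alpha\,s$ and $g_t=\sqrt\alpha\,y$, and
the scalar $\rho$ of that paper is $\gamma-1$.

The simplification lies in how \eqref{eq:relations} is used. Read as a
stationarity condition, it proves optimality only after one has differentiated
$\log\det B$ and $y^TB^{-1}y$ and shown that the critical point is the unique
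global minimizer. For this last step, \cite{BZJ} cites the strict convexity of
the log-det divergence \cite{Fletcher} and the matrix convexity of inversion
\cite{Nordstrom}. Even substituting the known answer into the gradient would
leave the derivatives and a convexity argument to be supplied. We read
\eqref{eq:relations} instead as saying that $(H_+,u)$ poses the same problem
as $(H,s)$ and already satisfies the secant condition. Existence, global
optimality and uniqueness then follow together from Lemma~\ref{lem:logdet}.
In addition, the single line \eqref{eq:inverse} replaces the bordered matrix
and the two Schur complements of \cite{BZJ}.

The approach of \cite{BaM,SoftServe} also goes through stationarity. It leads
to the equation $XUX+X=V$, whose positive definite solution is
\[
X=2V^{1/2}\Big[I+\big(I+4V^{1/2}UV^{1/2}\big)^{1/2}\Big]^{-1}V^{1/2}.
\]
This has the advantage of covering $U\succeq0$ of any rank. To obtain
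Theorem~\ref{thm:main} from it, one must derive the equation, justify that its
solution is the minimizer, prove the solution formula, and evaluate that
formula at $U=\alpha yy^T$ and $V=M$. None of these steps is needed here.

Finally, the device behind our exchange of data is classical. Nonnegativity of
$\|u-B^{-1}y\|_B^2$ is the bound $y^TB^{-1}y\ge2u^Ty-u^TBu$, which is Fenchel's
inequality for a quadratic form \cite[Section~3.3]{BV}. In that language, $u$
is a dual certificate. Duality for the constrained problems that define BFGS
and DFP was studied by G\"uler, G\"urtuna and Shevchenko \cite{GGS}.

\section{Conclusion}

We have proved existence, uniqueness, positive definiteness and the closed
form of the soft QN update, under the hypotheses of \cite{BZJ}, from two
one-line identities and the positivity of the log-det divergence. The proof
also shows why no curvature condition is needed. The update always satisfies
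an exact secant equation, but for the modified step
$u=(H+\alpha ss^T)y/\gamma$, and $u^Ty$ is positive whenever $y\ne0$.

\end{document}
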